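# Comparing Channels by One Measure of Information: The Complexity of the Less Noisy Order and of Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of the less noisy order of Körner and Marton: it is complete for the universal theory of the reals. Equivalently, deciding whether a discrete memoryless wiretap channel has positive secrecy capacity is $\exists\mathbb R$-complete. The difficulty persists under approximation and under a change of information measure. It is NP-hard to tell whether one channel dominates another for *every* measure of information between a bounded number of distributions, or whether a long message can be sent over the second while remaining almost perfectly hidden from the first. Consequently secrecy capacity is NP-hard to approximate within any additive constant or any factor. The more capable order, and the order induced by any one nontrivial $D$-information, are coNP-hard. The approximation results rest on the support function representation of information and the processing equality of Williamson and Cranko.

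## 1 Introduction

> *Comparisons are odorous.* — Dogberry, in *Much Ado About Nothing*, III.5.

Two channels with a common input are written down as matrices. Which is the more informative? If this means "better for every decision problem", there is an efficient test. One channel must be a garbling of the other (Blackwell, 1953), and that is a linear program. But communication problems are often governed by Shannon information alone. Is there an efficient test for that comparison?

We show that there is not, unless P = NP, and we identify the exact complexity class. Our point of departure is the work of Williamson and Cranko (2022). They write a measure of information as an expected support function of a set $D$, and show that a channel applied to the labels can be transferred onto $D$. The transfer is linear, so it cannot raise the dimension of $D$. A comparison by one measure of information, under all encoders, therefore involves only convex sets of bounded dimension. Helly's theorem lets us control all such sets at once.

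After stating the problem and recalling earlier work, we collect our tools in §2. In §3 we define the comparison in bounded dimension. In §4 we connect it to independent sets and derive the approximation results. The exact classification is in §5, and §6 concludes. Appendix A proves a normal form used in §5, and Appendix B discusses related hardness results and the origins of our techniques.

### 1.1 The Less Noisy Order

Let $E$ and $B$ be channels on a finite input alphabet $X$. Given a random input $\mathsf X$ and a variable $\mathsf U$ that affects the output only through $\mathsf X$, write $I(\mathsf U;E)$ for the mutual information, in bits, between $\mathsf U$ and the output of $E$. Following Körner and Marton (1977), $E$ is

- **less noisy** than $B$ if $I(\mathsf U;E)\ge I(\mathsf U;B)$ for all $(\mathsf U,\mathsf X)$;
- **more capable** than $B$ if $I(\mathsf X;E)\ge I(\mathsf X;B)$ for all $\mathsf X$.

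If $B$ leads to a legitimate receiver and $E$ to an eavesdropper, the **secrecy capacity** is (Csiszár and Körner, 1978)

$$C_s(B,E)=\max_{(\mathsf U,\mathsf X)}\big(I(\mathsf U;B)-I(\mathsf U;E)\big).\tag{1}$$

Thus $C_s(B,E)=0$ exactly when $E$ is less noisy than $B$.

### 1.2 Beyond Garbling — Earlier Tests and Algorithms

Van Dijk (1997) characterised the less noisy order by the concavity of a difference of entropies. Makur and Polyanskiy (2018) characterised it by $\chi^2$-divergences and by a family of matrix inequalities, and gave checkable sufficient conditions when $E$ is a symmetric channel. These characterisations still quantify over all input distributions.

When $E$ is an erasure channel, the question reduces to pairs of input letters (Ordentlich and Polyanskiy, 2022). Iterative algorithms for (1) have been developed under the assumption that $B$ is less noisy than $E$ (Yasui et al., 2007), or more capable (Gowtham and Thangaraj, 2008). To our knowledge, the complexity of the two orders and of (1) has remained undetermined in general.

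## 2 Technical Background and Notation

All alphabets are finite, $[m]=\{1,\dots,m\}$, $e_x$ is a unit vector, and $\mathbf 1$ is the all-ones vector. We write $[\![P]\!]$ for the indicator of a statement $P$.

A **channel** $E\colon X\rightsquigarrow Z$ is a row-stochastic matrix. Channels compose from left to right, and $ES$ is a **garbling** of $E$. The **mixture** $\bigoplus_i\alpha_iE_i$ draws $i$ with probability $\alpha_i$ and reports $i$ together with the output of $E_i$. In computational problems, channels are given explicitly, with rational entries in binary.

The **support function** of a nonempty $D\subseteq\mathbb R^X$ is $\sigma_D(v)=\sup_{d\in D}\langle d,v\rangle$. The **$D$-information** (Gushchin, 2008; Williamson and Cranko, 2022) is

$$\mathrm I_D(E)=\sum_{z\in Z}\sigma_D\big(E(\cdot,z)\big).$$

With two inputs this includes all $\phi$-divergences. For example, $D=\{(r,s):s\le -e^{r-1}\}$ gives the Kullback–Leibler divergence between the rows. Sublinearity of $\sigma_D$ shows that $\mathrm I_D$ is linear on mixtures and cannot increase under garbling. Since $\sigma_D(Rv)=\sigma_{R^\top D}(v)$, we also have the **processing equality**

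$$\mathrm I_D(RE)=\mathrm I_{R^\top D}(E)\qquad\text{for }R\colon[m]\rightsquigarrow X,\ D\subseteq\mathbb R^m.\tag{2}$$

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of an existential sentence over the ordered field of reals. Their complements form $\forall\mathbb R$. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$.

We use four published results.

**Fact A** (Csiszár, 1996). Fix channels with $C_s(B_0,E_0)>0$, an integer $L$ and $\varepsilon>0$. For all large $k$ there is a stochastic encoder of $L$ messages into $k$ inputs with two properties. Every message can be decoded from $B_0^{\otimes k}$ with probability at least $1-\varepsilon$. The output laws of $E_0^{\otimes k}$ for any two messages are within $\varepsilon$ in total variation. (This is the strong secrecy coding theorem with a fixed number of messages, followed by Pinsker's inequality.)

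**Fact B** (Berman and Karpinski, 1999). There are rationals $0<a_0<a<1$ for which it is NP-hard to distinguish the following graphs on $N$ vertices with maximum degree at most 3. A **yes-graph** has an independent set of size at least $aN$. A **no-graph** has none larger than $a_0N$.

**Fact C** (Abrahamsen et al., 2022). The problem ETR-INV is $\exists\mathbb R$-complete. It asks whether a system of equations of the forms $X_i=1$, $X_i+X_j=X_k$ and $X_iX_j=1$ has a solution with all variables in $[\frac12,2]$.

**Fact D** (Jeronimo and Perrucci, 2010). Let $\Delta_n=\{x\in\mathbb R^n_{\ge0}:\sum_ix_i\le1\}$. If an integer polynomial of degree at most 4, with coefficients of at most $\tau$ bits, is positive on $\Delta_n$, then its minimum there is at least $2^{-\tau2^{O(n)}}$. The implied constant is absolute.

## 3 Comparison in Bounded Dimension — the Order $\succeq_m$

Write $E\succeq_mB$ if $\mathrm I_D(E)\ge\mathrm I_D(B)$ for every finite nonempty $D\subset\mathbb R^X$ whose linear span has dimension at most $m$.

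**Proposition 1.** *Suppose $E\succeq_mB$.*

1. *$\mathrm I_D(RE)\ge\mathrm I_D(RB)$ for every $R\colon[m]\rightsquigarrow X$ and every nonempty $D\subseteq\mathbb R^m$.*
2. *If $m\ge2$, then $E$ is less noisy than $B$.*
3. *$E^{\otimes k}\succeq_mB^{\otimes k}$ for every $k$.*

*Proof.* For finite $D$, the first claim follows from (2), since $R^\top D$ spans at most $m$ dimensions. In general, $\mathrm I_D$ is the supremum of $\mathrm I_{D'}$ over finite $D'\subseteq D$.

For the second, let $p_u$ be the law of $\mathsf X$ given $\mathsf U=u$, and let $p$ be its marginal law. Then $I(\mathsf U;E)$ is the average of $\mathrm{KL}(p_uE\,\|\,pE)$. Since $E\succeq_2B$, the first claim applies to each term.

For the third, let $F\colon X'\rightsquigarrow W$ be any channel and $D\subset\mathbb R^{X\times X'}$. Then

$$\mathrm I_D(E\otimes F)=\sum_{w\in W}\mathrm I_{D_w}(E),\qquad D_w=\Big\{\sum_{x'}F(x',w)\,d(\cdot,x'):d\in D\Big\}.$$

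Each $D_w$ is a linear image of $D$, so $E\otimes F\succeq_mB\otimes F$. Now replace the factors one at a time. ∎

**Remark 2.** By Blackwell's theorem, the first claim says that $RB$ is a garbling of $RE$ for every encoder $R$ of $m$ messages. The garbling may depend on $R$.

## 4 The Bridge between Channels and Independent Sets

We now turn a graph into a pair of channels. The sender can transmit a bit or a decoy, and there is one decoy for each vertex. Decoys drawn from a vertex cover obscure the eavesdropper's main source of information. The legitimate receiver still recognises some genuine bits, provided the cover is small.

### 4.1 The Channels of a Graph

Fix $m\ge2$. With $a_0,a$ from Fact B, let $b=(a_0+a)/2$ and $\gamma=b-a_0$. In a no-graph, every set of at least $bN$ vertices spans at least $\gamma N$ edges, because deleting one end of each spanned edge leaves an independent set.

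Since $b<a$, we may fix an integer $t\ge m$ with

$$\kappa:=\binom tm b^{\,t-m}\le\frac{a^t}{3},\qquad\text{and put}\quad\beta=\Big(1+\frac4\gamma+\kappa\Big)^{-1}.$$

These constants depend only on $m$.

Let $G$ have vertex set $V$, with $|V|=N$ and maximum degree at most 3. On the input alphabet $X=\{0,1\}\sqcup V$ we use the identity channel $\mathrm{Id}$ and three others.

- The **tuple channel** $T$ has outputs $(\tau,s)\in V^t\times\{0,1\}$. On a bit $s$, it outputs $s$ with a uniform $\tau$. On a vertex $v$, it draws $(\tau,s)$ uniformly and overwrites a uniformly chosen entry of $\tau$ with $v$.
- The **edge channel** $A$ has outputs $(e,s)$, with $e$ an edge and $s$ a bit, and an output $\bot$. On a bit $s$, each $(e,s)$ has probability $\frac1{2N}$. On a vertex $v$, each $(e,s')$ with $v\in e$ has probability $\frac1{16t}$. All remaining probability goes to $\bot$.
- The **context channel** $C$ reproduces each vertex and sends both bits to one symbol $*$.

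Let $O$ be the channel with a single output, and define

$$B_G=\beta T\oplus(1-\beta)O,\qquad E_G=\beta C\oplus\frac{4\beta}{\gamma}A\oplus\beta\kappa\,\mathrm{Id}.$$

Both can be written down in time polynomial in $N$.

### 4.2 No-graphs

We first need a sampling bound for convex programs. Its proof is the argument of Calafiore and Campi (2006).

**Lemma 3.** *Let $K$ be a compact convex set containing $0$ in a real vector space of dimension at most $m$. Let $x$ and $(g_v)_{v\in V}$ be linear functionals, and put $H(d)=\{v:g_v(d)\ge0\}$. Define*

$$\Lambda(\tau)=\max\{x(d):d\in K,\ \tau_1,\dots,\tau_t\in H(d)\},$$
$$\lambda=\max\{x(d):d\in K,\ |H(d)|\ge bN\}.$$

*For uniform $\tau\in V^t$ we have $\mathbb E\,\Lambda(\tau)\le\lambda+\kappa\max_Kx$.*

*Proof.* Both maxima are over compact sets containing $0$, so they exist and are nonnegative. Order points lexicographically, first by $x$ and then by their coordinates. For $J\subseteq[t]$, let $d_J$ be the greatest point of $K$ satisfying $g_{\tau_i}\ge0$ for all $i\in J$.

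The points of $K$ strictly greater than $d_{[t]}$ form a convex set $K'$. This set and the $t$ convex sets $\{g_{\tau_i}\ge0\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $m+1$ of them. That subfamily includes $K'$, because the other sets all contain $0$. Hence $d_{[t]}=d_J$ for some $J$ of size at most $m$, and we may enlarge $J$ to size $m$.

For fixed $J$, the point $d_J$ is independent of $(\tau_i)_{i\notin J}$. So the probability that $H(d_J)$ has fewer than $bN$ elements, yet contains all these $\tau_i$, is at most $b^{t-m}$. A union bound gives $|H(d_{[t]})|\ge bN$, and hence $\Lambda(\tau)\le\lambda$, except with probability $\kappa$. In all cases $\Lambda(\tau)\le\max_Kx$. ∎

**Proposition 4.** *If $G$ is a no-graph, then $E_G\succeq_mB_G$.*

*Proof.* Let $D$ be finite and span at most $m$ dimensions. Translating $D$ by $-d^0$ subtracts $\langle d^0,\mathbf1\rangle$ from the information of every channel. Taking $d^0\in D$ to maximise this quantity, we may assume $0\in D$ and $\sigma_D(\mathbf1)=0$. Then $\sigma_D\ge0$ and $\mathrm I_D(O)=0$. It remains to prove

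$$\mathrm I_D(T)\le\mathrm I_D(C)+\frac4\gamma\,\mathrm I_D(A)+\kappa\,\mathrm I_D(\mathrm{Id}).\tag{3}$$

Let $K$ be the convex hull of $D$. Put $x_s(d)=2d_s$ for each bit $s$, and $y_v(d)=Nd_v$ for each vertex $v$. Reading off the columns of $T$ and $A$ gives

$$\mathrm I_D(T)=\frac12\sum_s\mathbb E_\tau\max_{K}\Big(x_s+\frac1t\sum_{i}y_{\tau_i}\Big),\tag{4}$$

$$\mathrm I_D(A)\ge\frac1{4N}\sum_s\ \sum_{\text{edges }\{u,v\}}\max_{K}\Big(x_s+\frac{y_u+y_v}{4t}\Big).\tag{5}$$

Apply Lemma 3 with $x=x_s$ and $g_v=y_v+tx_s$, and call the resulting quantities $\Lambda_s$ and $\lambda_s$.

Split $y_v=y_v^+-y_v^-$ into positive and negative parts. On $K$ we have $y_v^+\le N\sigma_D(e_v)$. We also have

$$x_s-\frac1t\sum_iy^-_{\tau_i}\le\Lambda_s(\tau).$$

Indeed, if the left side is positive at $d$, then $y_{\tau_i}(d)>-tx_s(d)$ for every $i$, so $x_s(d)\le\Lambda_s(\tau)$. Substituting into (4) and using Lemma 3,

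$$\mathrm I_D(T)\le\sum_{v\in V}\sigma_D(e_v)+\frac12\sum_s\lambda_s+\kappa\sum_s\sigma_D(e_s).\tag{6}$$

Since $\sigma_D\ge0$, the first term is at most $\mathrm I_D(C)$ and the last is at most $\kappa\,\mathrm I_D(\mathrm{Id})$.

For the middle term, let $d$ attain $\lambda_s$. The set $H(d)$ spans at least $\gamma N$ edges. On each of them $y_u(d),y_v(d)\ge-t\lambda_s$, so the corresponding maximum in (5) is at least $\lambda_s/2$. The other maxima are nonnegative. Thus $\mathrm I_D(A)\ge\frac\gamma8\sum_s\lambda_s$, and (6) gives (3). ∎

### 4.3 Yes-graphs

Put $p=\gamma a^t/(96t)$, which is less than $\frac12$, and $g=\beta pa^t/3$. Let $\mathsf S$ be a uniform bit.

**Proposition 5.** *There are binary-input channels $B_0,E_0$, depending only on $m$, with $I(\mathsf S;B_0)-I(\mathsf S;E_0)\ge g$ and the following property. For every sufficiently large yes-graph $G$ there is $R\colon\{0,1\}\rightsquigarrow X$ such that $B_0$ is a garbling of $RB_G$ and $RE_G$ is a garbling of $E_0$.*

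*Proof.* Take an independent set $V_1$ of size $\lceil aN\rceil<N$, and let $V_0=V\setminus V_1$. On input $s$, let $R$ send $s$ with probability $p$, and a uniform vertex of $V_0$ otherwise.

An output of $RT$ whose tuple lies in $V_1^t$ cannot come from a vertex, so its bit is correct. Hence $RB_G$ can be garbled to the erasure channel $B_0$ that delivers its input with probability $\beta pa^t$. This channel has $I(\mathsf S;B_0)=3g$.

Now consider the three components of $RE_G$. The output of $RC$ is independent of $s$. The channel $R\,\mathrm{Id}$ is a garbling of the erasure channel that delivers its input with probability $p$.

For $RA$, let $\mu_s=A(s,\cdot)$, and let $\bar\mu$ be the average of the rows $A(v,\cdot)$ over $v\in V_0$. We claim that

$$(1-p)\bar\mu\ge\frac{\mu_0+\mu_1}{16t}.$$

Every edge meets $V_0$, so at $(e,s')$ the left side is at least $\frac1{32tN}$, which equals the right side. At $\bot$, the left side is at least $\frac12\cdot\frac58$ and the right side is at most $\frac18$.

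Row $s$ of $RA$ is therefore $p\mu_s+\frac1{16t}(\mu_0+\mu_1)+\nu$, where $\nu\ge0$ does not depend on $s$. So $RA$ is a garbling of the channel $A_0$ that outputs the bit $s'$ with probability $p[\![s'=s]\!]+\frac1{16t}$ and erases otherwise. A binary symmetric channel with crossover probability $(1-\rho)/2$ has capacity at most $\rho^2$, whence

$$I(\mathsf S;A_0)\le\frac{p^2}{p+1/(8t)}\le8tp^2.$$

Let $E_0$ be the mixture of $O$, $A_0$ and the erasure channel with delivery probability $p$, with the weights used in $E_G$. Then

$$I(\mathsf S;E_0)\le\beta\Big(\frac{32tp^2}\gamma+\kappa p\Big)\le2g.\qquad∎$$

### 4.4 The Gap Theorem and its Consequences

**Theorem 6.** *Fix integers $m,L\ge2$ and $\varepsilon>0$. Given $B\colon X\rightsquigarrow Y$ and $E\colon X\rightsquigarrow Z$, it is NP-hard to distinguish the following cases.*

1. *$C_s(B,E)\ge\log_2L$. Moreover, there are $R\colon[L]\rightsquigarrow X$ and $S\colon Y\rightsquigarrow[L]$ such that every diagonal entry of $RBS$ is at least $1-\varepsilon$, and any two rows of $RE$ are within $\varepsilon$ in total variation.*
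2. *$E\succeq_mB$, and in particular $C_s(B,E)=0$.*

*Proof.* Choose $k\ge(\log_2L)/g$ large enough for Fact A to apply to $B_0,E_0,L,\varepsilon$. This constant does not depend on the graph, so $G\mapsto(B_G^{\otimes k},E_G^{\otimes k})$ is computable in polynomial time.

No-graphs give the second case, by Propositions 4 and 1. For a yes-graph, apply the encoder of Proposition 5 in each coordinate. Feeding it independent uniform bits gives $C_s\ge kg$ by (1). Feeding it the code of Fact A gives the rest of the first case, by the two garbling relations. ∎

**Corollary 7.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $C_s$ within an additive constant or within any factor. Unless NP has quasipolynomial-time algorithms, none achieves additive error $(\log_2|X|)^{1-\delta}$, for any fixed $\delta>0$.*

*Proof.* The first claim is immediate from Theorem 6. For the second, take $k=\lceil\log_2N\rceil^c$ with a constant integer $c>1/\delta$. The reduction runs in quasipolynomial time and separates $C_s=0$ from $C_s\ge gk$. Meanwhile $(\log_2|X|)^{1-\delta}=(k\log_2(N+2))^{1-\delta}=o(k)$. ∎

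For comparison, additive error $\log_2|X|$ is achieved by always answering zero.

Call $D\subseteq\mathbb R^m$ **nontrivial** if $\sigma_D$ is finite and not linear on $\mathbb R^m_{>0}$. This covers every $\phi$-divergence with $\phi$ not affine.

**Corollary 8.** *For every fixed nontrivial $D\subseteq\mathbb R^m$, it is coNP-hard to decide whether $\mathrm I_D(RE)\ge\mathrm I_D(RB)$ for all $R\colon[m]\rightsquigarrow X$.*

*Proof.* For $0<\alpha<1$, let $Q=\alpha\,\mathrm{Id}+\frac{1-\alpha}m\mathbf1\mathbf1^\top$. Its columns are positive and sum to $\mathbf1$. If $\mathrm I_D(Q)=\sigma_D(\mathbf1)$, then a subgradient of $\sigma_D$ at $\mathbf1$ agrees with $\sigma_D$ on each column, and hence on the cone they generate. These cones exhaust $\mathbb R_{>0}^m$ as $\alpha\uparrow1$. We can therefore fix $\alpha$ with $\mathrm I_D(Q)>\sigma_D(\mathbf1)$.

Let $D'=Q^\top D$. The subgradients of $\sigma_D$ are constant along rays and bounded on compact subsets of $\mathbb R^m_{>0}$. So $\sigma_{D'}(v)=\sigma_D(Qv)$ is Lipschitz on $\mathbb R^m_{\ge0}$. It follows that $\mathrm I_{D'}$ is Lipschitz in the entrywise $\ell_1$ norm, with a constant independent of the output alphabet.

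Apply Theorem 6 with $L=m$. In its first case, (2) gives

$$\mathrm I_D(QRB)\ge\mathrm I_{D'}(RBS)\ge\mathrm I_D(Q)-O(\varepsilon),$$
$$\mathrm I_D(QRE)=\mathrm I_{D'}(RE)\le\sigma_D(\mathbf1)+O(\varepsilon).$$

For small enough $\varepsilon$, depending only on $D$, the comparison fails at the encoder $QR$. In the second case it holds, by Proposition 1. ∎

The more capable order allows no encoder, so one further step is needed.

**Corollary 9.** *For every constant $c>0$, it is NP-hard to distinguish $\max_{\mathsf X}(I(\mathsf X;B)-I(\mathsf X;E))\ge c$ from the case that $E$ is more capable than $B$.*

*Proof.* For $F\in\{B_G,E_G\}$, let $F^\circ$ be $F$ with the row of input 1 replaced by that of input 0. Put

$$B'=\tfrac12B_G\oplus\tfrac12E_G^\circ,\qquad E'=\tfrac12E_G\oplus\tfrac12B_G^\circ.$$

Any input $\mathsf X$ can be generated from independent variables $\mathsf W\in V\cup\{*\}$ and $\mathsf U\in\{0,1\}$, by setting $\mathsf X=\mathsf U$ if $\mathsf W=*$ and $\mathsf X=\mathsf W$ otherwise. Exchanging the inputs 0 and 1 merely permutes the outputs of $F$. Hence $I(\mathsf W;F\mid\mathsf U)=I(\mathsf X;F^\circ)$, and the chain rule gives $I(\mathsf X;F)=I(\mathsf U;F)+I(\mathsf X;F^\circ)$. Therefore

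$$I(\mathsf X;B')-I(\mathsf X;E')=\tfrac12\big(I(\mathsf U;B_G)-I(\mathsf U;E_G)\big).$$

This is never positive for a no-graph. For a yes-graph, it is at least $g/2$ at the input distribution of Proposition 5.

Now take $k$th tensor powers, with $k\ge2c/g$. The more capable order survives tensoring with any channel. Indeed, by the chain rule we may condition on that channel's output, which only changes the input law of the remaining factor. So the order passes to powers, while independent inputs multiply the gap by $k$. ∎

## 5 Exact Comparison — the Theory of the Reals

To classify the less noisy order exactly, we encode polynomial equations as cases of equality in the data processing inequality.

### 5.1 The Information Lost by Merging Two Outputs

Identify the input alphabet with the vertices of a simplex, so that the points of the simplex are input distributions. A channel is then a list of nonnegative affine functions $f_z$ summing to one. At an interior point, and in a given tangent direction, its **Fisher information** is

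$$\mathrm F(E)=\sum_z\frac{\dot f_z^{\,2}}{f_z}.$$

Here a dot denotes the directional derivative, and identically zero $f_z$ are omitted. Like $\mathrm I_D$, it is linear on mixtures.

**Lemma 10** (van Dijk, 1997; Makur and Polyanskiy, 2018). *$E$ is less noisy than $B$ if and only if $\mathrm F(E)\ge\mathrm F(B)$ at every interior point and in every direction.*

*Proof.* Let $\psi(q)$ be the entropy of $qE$ minus that of $qB$. Then $I(\mathsf U;E)-I(\mathsf U;B)=\psi(\mathbb Eq_{\mathsf U})-\mathbb E\psi(q_{\mathsf U})$, where $q_u$ is the conditional input law. So the order holds exactly when $\psi$ is concave. Its second directional derivative is $(\mathrm F(B)-\mathrm F(E))/\ln2$. ∎

A **pair** $\pi=(u,\xi)$ consists of affine functions with $3\le u\le5$ and $|\xi|\le2$ on the simplex. Its **fine channel** $P_\pi$ has output probabilities

$$\frac{u+\xi}{12},\qquad\frac{u-\xi}{12},\qquad1-\frac u6.$$

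Its **coarse channel** $\bar P_\pi$ merges the first two outputs. Put $\rho_\pi=u\dot\xi-\xi\dot u$.

**Lemma 11.** *$\rho_\pi^2/750\le\mathrm F(P_\pi)-\mathrm F(\bar P_\pi)\le\rho_\pi^2/90$.*

*Proof.* The difference equals

$$\frac1{12}\left(\frac{(\dot u+\dot\xi)^2}{u+\xi}+\frac{(\dot u-\dot\xi)^2}{u-\xi}-\frac{2\dot u^2}{u}\right)=\frac{\rho_\pi^2}{6u(u^2-\xi^2)},$$

and the denominator lies in $[90,750]$. ∎

### 5.2 The Complexity of the Less Noisy Order

The following normal form is proved in Appendix A.

**Lemma 12.** *From an instance of ETR-INV one can compute in polynomial time rational affine functions $a_j,b_j,c_j\colon\Delta_n\to[0,1]$ for $j\in[M]$, a coordinate function $\zeta$, and an integer $K\ge1$, with these properties.*

1. *If the instance is solvable, some point of $\Delta_n$ satisfies $a_jb_j=c_j$ for all $j$, $\zeta>0$, and $\sum_ix_i+3\sum_ja_j\le1$.*
2. *Otherwise, $\zeta\le K\max_j|a_jb_j-c_j|$ throughout $\Delta_n$.*

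**Theorem 13.** *Deciding whether $E$ is less noisy than $B$ is $\forall\mathbb R$-complete. Equivalently, deciding whether $C_s(B,E)>0$ is $\exists\mathbb R$-complete. This holds even when all transition probabilities are positive.*

*Proof.* Membership follows from Lemma 10, on introducing one variable for each quotient in $\mathrm F(E)$ and $\mathrm F(B)$.

For hardness, apply Lemma 12. Work on $\Delta_{n+M+1}$, with coordinates $(x,w_1,\dots,w_M,h)$, and put $\theta=3+h$. Let $\Pi$ consist of $(3,\zeta)$ and, for each $j$, the six pairs

$$(3,a_j),\quad(3,b_j),\quad(3,c_j),\quad(\theta,w_j),\quad(\theta+1,\,w_j+a_j),\quad(\theta+b_j,\,w_j+c_j).$$

Let $\pi_0=(\theta,\zeta)$, $\omega=(40K)^{-2}$ and $\alpha=(|\Pi|+\omega)^{-1}$. Define

$$E=\bigoplus_{\pi\in\Pi}\alpha P_\pi\ \oplus\ \alpha\omega\bar P_{\pi_0},\qquad B=\bigoplus_{\pi\in\Pi}\alpha\bar P_\pi\ \oplus\ \alpha\omega P_{\pi_0}.$$

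These channels have positive entries and polynomial description length.

Suppose the instance is solvable. Take $x$ from Lemma 12, with $h=0$ and $w_j=3a_j$. This is a point of the simplex. Take the direction $\dot x=0$, $\dot h=1$, $\dot w_j=a_j$. The pairs with $u=3$ have $\rho=0$, and the other three pairs for each $j$ have

$$\rho=3a_j-3a_j,\qquad\rho=4a_j-4a_j,\qquad\rho=a_jb_j-c_j.$$

All of these vanish, whereas $\rho_{\pi_0}=-\zeta\ne0$. By Lemma 11, $\mathrm F(E)<\mathrm F(B)$ here, and by continuity at nearby interior points. So $E$ is not less noisy than $B$.

Now suppose the instance is unsolvable. Fix any point and direction, and let $r=\max_{\pi\in\Pi}|\rho_\pi|$. Each of $|\dot a_j|,|\dot b_j|,|\dot c_j|,|\dot\zeta|$ is at most $r/3$. Drop the index $j$, and let $\rho_1,\rho_2,\rho_3$ belong to the last three of the six pairs. Then

$$\rho_2-\rho_1=(\dot w-a\dot\theta)+(\theta+1)\dot a,$$
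$$\rho_3-\rho_1=(b\dot w-c\dot\theta)+(\theta+b)\dot c-(w+c)\dot b.$$

Hence $|\dot w-a\dot\theta|\le4r$ and $|b\dot w-c\dot\theta|\le5r$, which together give $|ab-c|\,|\dot\theta|\le9r$. By Lemma 12, $\zeta|\dot\theta|\le9Kr$, and so

$$|\rho_{\pi_0}|=|\theta\dot\zeta-\zeta\dot\theta|\le11Kr.$$

Lemma 11 now yields

$$\mathrm F(E)-\mathrm F(B)\ge\alpha r^2\left(\frac1{750}-\frac{121}{90\cdot1600}\right)\ge0.$$

By Lemma 10, $E$ is less noisy than $B$. ∎

**Remark 14.** Every nonlinear operator convex $\phi$ induces the less noisy order (Makur and Zheng, 2020). So for the $\chi^2$, squared Hellinger and Jensen–Shannon divergences, the problem in Corollary 8 is also $\forall\mathbb R$-complete.

**Remark 15.** The input alphabet must grow in Theorem 13. For fixed $|X|$, clearing denominators in Lemma 10 leaves a sentence with boundedly many variables. Such sentences can be decided in polynomial time (Renegar, 1992).

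## 6 Conclusion

Comparing two channels by every measure of information is a linear program. Comparing them by Shannon information alone is $\forall\mathbb R$-complete. Every other single nontrivial $D$-information gives a coNP-hard comparison, and the processing equality allowed one reduction to treat them all.

The earlier criteria for the less noisy order retain a quantifier over input distributions, and our results show that this cannot be efficiently removed. Unless NP = coNP, the order has no short, efficiently checkable certificate to play the part of Blackwell's garbling kernel. Likewise, the formula (1) is single-letter, yet it is NP-hard to evaluate even to within any fixed number of bits.

Two finer questions are not settled here. We do not know the exact complexity class of the more capable order. Nor do we know whether additive error $\delta\log_2|X|$ for secrecy capacity is NP-hard for some $\delta>0$.

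## Appendix A. A Normal Form for Quadratic Systems

*Proof of Lemma 12.* Let $\ell$ be the length of the instance, padded to exceed a suitable absolute constant, and put $\eta=2^{-\ell}$. Substitute $x_i=\eta X_i$ and introduce nonnegative slack variables $x_i',x_i''$. The equations and range restrictions become

$$x_i=\eta,\qquad\tfrac12(x_i+x_j)=\tfrac12x_k,\qquad x_ix_j=\eta^2,$$
$$\tfrac12\big(x_i'+\tfrac\eta2\big)=\tfrac12x_i,\qquad\tfrac12(x_i+x_i'')=\eta.$$

Each has the form $ab=c$ with affine functions valued in $[0,1]$, where $b=1$ for the linear equations. Call these the base equations. They have a nonnegative solution exactly when the instance is solvable.

If the instance is unsolvable, the sum of their squared residuals is positive on the simplex. Clear denominators and apply Fact D. This gives an integer $q$, computable from $\ell$ and polynomially bounded in it, such that at every point some base residual has magnitude at least $2^{-2^q}$.

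Add coordinates $\zeta_1,\dots,\zeta_q$ and equations $\zeta_{i-1}\cdot\zeta_{i-1}=\zeta_i$, where $\zeta_0$ is the constant $\eta$. Set $\zeta=\zeta_q$ and $K=2^q$.

A solution of the instance gives a solution of the whole system with $\zeta=\eta^{2^q}>0$. At this solution every coordinate and every $a_j$ is at most $2\eta$. Since $n$ and $M$ are polynomial in $\ell$, we have $2\eta(n+3M)\le1$. This proves the first property.

For the second, let $r$ be the largest magnitude of a residual at a given point. Squaring is 2-Lipschitz on $[0,1]$, so by induction $|\zeta_i-\eta^{2^i}|\le(2^i-1)r$. In the unsolvable case $\eta^{2^q}\le2^{-2^q}\le r$, and so $\zeta\le Kr$. ∎

## Appendix B. Precursors

The closest earlier hardness result known to us is the coNP-completeness of zonotope containment (Kulmburg and Althoff, 2021). Comparison by all decision problems with two actions is such a containment; see Bertschinger and Rauh (2014). That order is strictly stronger than the less noisy order, so its hardness does not transfer. Theorem 6 treats both. It also covers Blackwell's (1953) comparison by problems with $m$ actions, which is implied by $\succeq_m$.

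Lemma 10 makes the less noisy order a question of concavity, and deciding convexity of quartic polynomials is NP-hard (Ahmadi et al., 2013). Our reductions do not pass through that result. Other hardness results for explicitly given channels concern the Holevo capacity of quantum channels (Beigi and Shor, 2007) and optimal one-shot coding (Barman and Fawzi, 2018).

Several of our ingredients are borrowed. Lemma 3 is the basic estimate of scenario optimisation, and an instance of the sample compression argument of Littlestone and Warmuth (1986). Hiding a message among random decoys is a form of the stochastic encoding of Wyner (1975) and Csiszár and Körner (1978). Repeated squaring against a doubly exponential separation bound is standard in $\exists\mathbb R$ reductions (Schaefer and Štefankovič, 2017).
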